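# Adaptive Extrapolation Attains the Optimal Linear Rate in Locally Private Federated Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Server extrapolation accelerates federated learning when clients share a minimizer, and DP-FedEXP carries this idea over to local differential privacy (LDP). How much acceleration LDP permits has remained unknown. We determine it for the problem on which DP-FedEXP was tested: each client holds $k\le d/2$ noiseless Gaussian linear equations in $d$ unknowns. With $T$ rounds of $M$ reports, each $\varepsilon$-LDP with $\varepsilon\le1$, and a bounded total budget per client, the optimal relative squared error is, up to a constant factor,

$$\Big(1+\Theta\big(Mk\varepsilon^2/d^2\big)\Big)^{-T}.$$

The lower bound covers arbitrary adaptive randomizers and server rules. A variant of DP-FedEXP attains it for all $T\le e^d$. Relative error $\alpha$ therefore costs $\Theta(d^2\log(1/\alpha)/(k\varepsilon^2))$ reports, which exceeds the known lower bound by the factor $d/k$, the FedEXP step size. The main tool is a new Hardy inequality for averages over random subspaces. It shows that the Fisher information of the posterior grows at most geometrically, even though the raw data have no finite Fisher information.

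## 1 Introduction

In federated learning (FL), a server trains a model by aggregating updates that clients compute on their own data. When the data are heterogeneous, the updates largely cancel and their average makes little progress. FedEXP (Jhunjhunwala et al., 2023) compensates by multiplying the average by the *diversity* of the updates, which is their mean squared norm divided by the squared norm of their mean.

Takakura et al. (2025) proposed a differentially private version, DP-FedEXP. In its pure LDP form, each client privatizes the direction and the norm of its update, and the server estimates the step size from the reports. They derive the step size from a projection condition and test it on noiseless linear regression with one equation per client. In that experiment the step size falls during training, which dampens the privacy noise.

This leaves the limits of acceleration open. Their convergence bound, proved for general non-convex losses, contains a privacy error that does not vanish as rounds are added. With a common minimizer, however, the updates shrink to zero, and the noise could shrink with them. Clients could also send entirely different messages, for example ones that encode many digits of their labels at once. We therefore ask:

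*How fast can any locally private protocol approach a common minimizer, and can it do better than extrapolation?*

We answer this question for Gaussian regression. The rate is governed by the per-round signal-to-noise ratio

$$s:=\frac{Mk\varepsilon^2}{d^2}.$$

Our results are as follows.

- **Lower bound.** No protocol reduces the squared error by more than a factor $(1+O(s))^T$ in $T$ rounds (Theorem 4.4). Clients may report repeatedly.
- **Matching method.** Extrapolation with a shrinking clipping threshold reduces it by $(1+\Omega(s))^T$ (Theorem 4.2). In a high-dimensional limit, no protocol saves more than a factor $\pi$ in clients over extrapolation (Proposition 4.6).
- **A Hardy inequality.** The lower bound rests on a weighted gradient estimate for averages over random subspaces, with an explicit constant of order $k/d^2$ (Theorem 4.3).

### 1.1 Other Related Work

**Private Optimization under Interpolation.** Asi et al. (2022) obtain nearly exponential rates under central differential privacy by repeatedly shrinking the domain and the Lipschitz constant. Our threshold update follows that idea. They also show that $\Omega(d\log(1/\alpha)/\varepsilon)$ samples are necessary under pure central privacy.

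**Lower Bounds under LDP.** Known minimax rates for locally private regression concern noisy labels and are polynomial in the sample size (Duchi et al., 2018; Chen et al., 2025). Barnes et al. (2020) bound the Fisher information of a report through the score of the raw sample. We also track Fisher information, but our samples have no score, because their laws under different parameters are mutually singular. The closest bound that applies to our problem is the covering-number bound of Kent et al. (2024), which gives $\Omega(d\log(1/\alpha)/\varepsilon^2)$ clients. Dagan and Feldman (2020) show that interaction is necessary for other locally private learning tasks.

**Noiseless Regression with Bounded Memory.** Sharan et al. (2019) showed that streaming algorithms with $d^2/4$ bits of memory need $\Omega(d\log\log(1/\alpha))$ samples for small $\alpha$. Recent preprints raise this to $\Omega(d\log(1/\alpha))$ for exact measurements (OpenAI, 2026a,b). Their learner sees raw samples but cannot store many of them. Our server has unlimited memory and sees only private reports.

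**Radon Transforms.** It is classical that averaging over subspaces smooths functions (Strichartz, 1981). We need an estimate that holds for an arbitrary weight and has the correct dependence on $d$ and $k$. Our proof is in the spirit of the Pestov energy identities of integral geometry (see Paternain et al., 2015), and it uses the conformal weight operator familiar from Weitzenböck formulas (Semmelmann and Weingart, 2010). To our knowledge, the resulting inequality and its statistical use are new.

## 2 Problem Settings and Preliminaries

### 2.1 Federated Learning with a Common Minimizer

There are $N$ clients. Client $i$ holds $\mathcal D_i=(X_i,y_i)$, where the matrices $X_i\in\mathbb R^{k\times d}$ have independent standard Gaussian entries and $y_i=X_iw^*$. Its loss is $\|X_iw-y_i\|^2$. After whitening the covariates, the synthetic experiment of Takakura et al. (2025) has this form with $k=1$.

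Let $\mathcal G$ be the set of orthogonal projections of rank $k$ in $\mathbb R^d$. The projection $P_i$ onto the row space of $X_i$ is uniform on $\mathcal G$. Local gradient descent started at $w$ and run to convergence yields the update

$$\Delta_i=X_i^+(y_i-X_iw)=P_i(w^*-w).$$

### 2.2 Differential Privacy

**Definition 2.1 (LDP).** A randomizer $\mathcal R$ is $\varepsilon$-LDP if $\Pr[\mathcal R(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal R(\mathcal D')\in S]$ for all client datasets $\mathcal D,\mathcal D'$ and all events $S$.

**Definition 2.2 (Protocol).** A $(T,M,\varepsilon)$-protocol runs for $T$ rounds. In each round the server uses the history, including public randomness, to select at most $M$ clients and an $\varepsilon$-LDP randomizer for each. The selected clients apply their randomizers with independent coins. The output $\hat w$ is any function of the final history. We write $R$ for the largest number of reports that one client can send.

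The case $R=1$ uses fresh clients in every round. Full participation is the case $N=M$, $R=T$.

Fix a reference dataset $\mathcal D_0$. Let $Q_{t,i}(z\mid\mathcal D)$ be the density of client $i$'s report in round $t$, given the history, with respect to its law under $\mathcal D_0$. We set $Q_{t,i}=1$ for unselected clients. As usual, we take these densities to be jointly measurable and to satisfy the LDP inequality pointwise. Along a history, put

$$\ell_{t,i}(\mathcal D):=\prod_{t'\le t}Q_{t',i}(z_{t',i}\mid\mathcal D).$$

The protocol has *total budget* $\bar\varepsilon$ if $\ell_{t,i}(\mathcal D)\le e^{\bar\varepsilon}\ell_{t,i}(\mathcal D')$ always holds. The value $\bar\varepsilon=R\varepsilon$ is always valid.

### 2.3 DP-FedAvg and DP-FedEXP

DP-FedAvg (McMahan et al., 2017) clips the updates at a threshold $C$, privatizes them, and adds their average $\bar c$ to the model. DP-FedEXP adds $\eta_g\bar c$ instead. Here $\eta_g$ is the larger of $1$ and an estimate of

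$$\frac{\frac1M\sum_i\|\Delta_i\|^2}{\|\bar c\|^2}.$$

Since $\mathbb EP_i=(k/d)I$, this ratio tends to $d/k$ as $M\to\infty$ when no clipping occurs.

## 3 Proposed Method: ZoomEXP

As in DP-FedEXP, client $i$ privatizes its direction $u_i=\Delta_i/\|\Delta_i\|$ with PrivUnit and its clipped norm with ScalarDP (Bhowmick et al., 2018). We put $u_i=0$ if $\Delta_i=0$. Appendix B specifies the two randomizers, whose outputs $z_i$ and $\hat r_i$ are unbiased. We change the server in three ways.

**Separate averages.** The server averages directions and norms separately and takes the step

$$w\leftarrow w+\frac{\bar r}{\|\bar z\|^2}\,\bar z. \tag{1}$$

Without noise, this is the extrapolated step of Pierra (1984), on which FedEXP is based, with weights proportional to $1/\|\Delta_i\|$. It is also the Polyak (1969) step for the mean distance to the clients' solution sets.

**Waiting for the signal.** There is no floor on the step size. The server pools reports until $\|\bar z\|$ clearly exceeds the noise level, as in the norm test of Byrd et al. (2012). After $m$ reports this level is

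$$\delta_m:=K_0\,q\sqrt{\frac{d}{m\varepsilon^2}},$$

where $K_0$ is an absolute constant and $q\ge1$ sets the confidence.

**Shrinking the threshold.** After each step, the server lowers $C$ so that it remains an upper bound on $\|w-w^*\|$.

> **Algorithm 1: ZoomEXP**
>
> **Input:** $w=w^{(0)}$, $C=C_0$, and a fixed schedule of $M$ clients per round.
>
> For $t=1,\dots,T$:
> 1. Send $(w,C)$ to the scheduled clients.
> 2. Client $i$ returns $z_i=\mathrm{PrivUnit}(u_i;\varepsilon/2)$ and $\hat r_i=\mathrm{ScalarDP}(\min\{\|\Delta_i\|,C\};\varepsilon/2)$.
> 3. Let $\bar z,\bar r$ be the averages of the $m$ reports received since the last step.
> 4. If $\|\bar z\|\ge6\delta_m$, take the step (1) and set $C\leftarrow3\delta_mC/\|\bar z\|$.
>
> **Output:** $w^{(T)}=w$.

Clients keep no state, and the server does not need to know $k$.

## 4 Theoretical Analysis

Throughout, $c$ and $K$ denote positive absolute constants.

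### 4.1 Privacy

**Proposition 4.1.** ZoomEXP is a $(T,M,\varepsilon)$-protocol for arbitrary client datasets.

See Appendix B for the proof.

### 4.2 Utility

**Theorem 4.2 (Upper bound).** Let $\varepsilon\le1$, $R\varepsilon^2\le1$ and $\|w^{(0)}-w^*\|\le C_0$. With probability at least $1-3T^2e^{-q^2d}$, ZoomEXP satisfies

$$\|w^{(T)}-w^*\|^2\le4C_0^2\,\big(1+cs/q^2\big)^{-T}.$$

See Appendix E for the proof. The bound has no noise floor, however small $M$ is.

### 4.3 Lower Bound

A client's data depend on $w^*$ only through $P_iw^*$. Accordingly, call a bounded measurable function $\phi:\mathcal G\times\mathbb R^d\to\mathbb R$ a *ridge field* if $\phi(P,w)=\phi(P,Pw)$. Call it *smooth* if its $w$-derivatives of each order exist and are bounded. The likelihood of a client's reports is the average of a ridge field over $P$.

Such an average can be arbitrarily steep near a point. The next result shows that it can be steep on average under a weight $\mu$ only if $\mu$ has large Fisher information

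$$J(\mu):=\int\frac{\|\nabla\mu\|^2}{\mu}\,dw.$$

**Theorem 4.3 (Hardy inequality for ridge fields).** Let $1\le k\le d-3$ and

$$H:=\frac{2kd}{(d-k)^2(d-k-2)}.$$

Let $\phi$ be a smooth ridge field and $\Phi(w)=\mathbb E_P\,\phi(P,w)$. For every positive Schwartz function $\mu$,

$$\int\|\nabla\Phi\|^2\mu\,dw\le H\int\operatorname{Var}_P\big(\phi(P,w)\big)\,\frac{\|\nabla\mu\|^2}{\mu}\,dw .$$

See Appendix C for the proof. The formal choice $\phi=\log\|Pw\|$ gives $\|\nabla\Phi\|^2=\|w\|^{-2}$, the weight in Hardy's classical inequality.

We apply the theorem with $\mu$ equal to the server's current posterior. Each report then adds at most an $O(\varepsilon^2H)$ fraction of the Fisher information that the server already has.

**Theorem 4.4 (Lower bound).** Let $1\le k\le d-3$ and $w^*\sim\mathcal N(0,I_d)$. Every $(T,M,\varepsilon)$-protocol with total budget $\bar\varepsilon$ satisfies

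$$\mathbb E\,\frac1{\|\hat w-w^*\|^2}\le\frac{d}{(d-2)^2}\,(1+\theta HM)^T,$$

where $\theta=(e^\varepsilon-1)^2/4$ if $R=1$, and $\theta=3e^{\varepsilon+2\bar\varepsilon}(e^\varepsilon-1)^2$ in general.

Because the theorem controls the inverse error, it bounds the typical error as well as the mean squared error.

**Corollary 4.5 (Optimal rate).** Let $d\ge6$, $k\le d/2$, $\varepsilon\le1$ and $w^*\sim\mathcal N(0,I_d)$. Suppose that

$$R\varepsilon\le1\qquad\text{or}\qquad8R\varepsilon^2\log(20N)\le1. \tag{2}$$

1. Every $(T,M,\varepsilon)$-protocol has $\|\hat w-w^*\|^2\ge\frac d{25}(1+Ks)^{-T}$ with probability at least $0.8$.
2. If $T\le e^d$, ZoomEXP with $w^{(0)}=0$, $C_0=3\sqrt d$ and $q=2$ has $\|w^{(T)}-w^*\|^2\le36d\,(1+cs)^{-T}$ with probability at least $1-4e^{-2d}$.

See Appendix D for both proofs. The first condition in (2) includes fresh clients. The second is, up to a constant, what advanced composition (Dwork et al., 2010) requires for the whole run to be $(1,0.1/N)$-LDP.

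Within the range of the corollary, reaching $\|\hat w-w^*\|\le\alpha\sqrt d$ with probability $1/2$, for $\alpha\le1/25$, therefore takes

$$\Theta\left(\left\lceil\frac{\log(1/\alpha)}{\log(1+Mk\varepsilon^2/d^2)}\right\rceil\right)\ \text{rounds}.$$

The least total number of reports is $\Theta(d^2\log(1/\alpha)/(k\varepsilon^2))$, and it is attained whenever $s\le1$.

The constant in the lower bound is also nearly tight.

**Proposition 4.6 (Constants).** Let $R=1$ and $w^*\sim\mathcal N(0,I_d)$, and fix $T$. Let $k\to\infty$, $k/d\to0$, $\varepsilon\to0$ and $s\to s_0\in(0,\infty)$.

1. Start at $0$, keep $C=3\sqrt d$, give budget $\varepsilon d^{-1/4}$ to the norm and the rest to the direction, and take the step (1) in every round. Then $\|w^{(T)}-w^*\|^2/d\to(1+\frac{s_0}{2\pi})^{-T}$ in probability.
2. For any sequence of protocols, every constant limit in probability of $\|\hat w-w^*\|^2/d$ is at least $(1+\frac{s_0}2)^{-T}$.

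See Appendix E for the proof.

**Comparison with DP-FedAvg.** Consider fresh clients, any clipping thresholds and any unbiased randomizer. Write $v=w^*-w$, and let $v^+$ be its value after one round. A clipped update is $P_iv$ times a number in $[0,1]$, so $\langle\mathbb Ev^+,v\rangle\ge(1-k/d)\|v\|^2$ given the past. Hence $\mathbb E\|v^+\|^2\ge(1-k/d)^2\|v\|^2$. To reach relative error $\alpha$ in mean square, DP-FedAvg thus needs $\Omega(\frac dk\log\frac1\alpha)$ rounds for every $M$. By Corollary 4.5, no protocol improves on this order when $M\varepsilon^2=O(d)$. Beyond that point, extrapolation gains a factor of order $\frac dk\log(1+s)$ in the exponent, which is the largest possible.

**Comparison with Homogeneous Clients.** If $k=d$, every client knows $w^*$. Kent et al. (2024) show that $\Theta(d\log(1/\alpha)/\varepsilon^2)$ clients are then necessary, and that they suffice in a single round. For $k\le d/2$, the optimal number of reports is larger by the diversity $d/k$. Interaction also becomes essential: with a fixed number $T$ of rounds, the number of clients must grow like $\alpha^{-2/T}$.

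## 5 Conclusion

We determined the optimal trade-off between clients, rounds and accuracy for locally private Gaussian regression with a common minimizer, and showed that extrapolation attains it. The diversity that sets the FedEXP step size is also the factor by which heterogeneity raises the number of private reports.

The matching bounds require $k\le d/2$, $\varepsilon\le1$, $T\le e^d$ and condition (2). They do not cover the large cumulative budgets used in the experiments of Takakura et al. (2025). The rate for large budgets and the remaining factor $\pi$ are open.

## References

Asi, H., Chadha, K., Cheng, G., and Duchi, J. Private optimization in the interpolation regime: faster rates and hardness results. *ICML*, 2022. arXiv:2210.17070.

Barnes, L. P., Chen, W.-N., and Özgür, A. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.

Bhowmick, A., Duchi, J., Freudiger, J., Kapoor, G., and Rogers, R. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

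Byrd, R. H., Chin, G. M., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Math. Program.*, 134, 2012.

Chen, F., Li, J., Rakhlin, A., and Simchi-Levi, D. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.

Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

Dwork, C., Rothblum, G., and Vadhan, S. Boosting and differential privacy. *FOCS*, 2010.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

James, A. T. and Constantine, A. G. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. *Proc. London Math. Soc.*, 29, 1974.

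Jhunjhunwala, D., Wang, S., and Joshi, G. FedExP: speeding up federated averaging via extrapolation. *ICLR*, 2023.

Kent, A., Berrett, T. B., and Yu, Y. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.

McMahan, H. B., Ramage, D., Talwar, K., and Zhang, L. Learning differentially private recurrent language models. arXiv:1710.06963, 2017.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026a.

OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026b.

Paternain, G., Salo, M., and Uhlmann, G. Invariant distributions, Beurling transforms and tensor tomography in higher dimensions. *Math. Ann.*, 363, 2015.

Pierra, G. Decomposition through formalization in a product space. *Math. Program.*, 28, 1984.

Polyak, B. T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 9, 1969.

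Semmelmann, U. and Weingart, G. The Weitzenböck machine. *Compos. Math.*, 146, 2010.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

Strichartz, R. S. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. *Duke Math. J.*, 48, 1981.

Takakura, S., Liew, S. P., and Hasegawa, S. Accelerating differentially private federated learning via adaptive extrapolation. arXiv:2504.09850, 2025.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Auxiliary Results

**Lemma A.1 (Hardy's inequality).** For $d\ge3$, a positive Schwartz function $\mu$ and $w_0\in\mathbb R^d$,

$$\int\frac{\mu(w)}{\|w-w_0\|^{2}}\,dw\le\frac{J(\mu)}{(d-2)^2}.$$

*Proof.* The field $(w-w_0)/\|w-w_0\|^2$ has divergence $(d-2)/\|w-w_0\|^2$. Integrate by parts against $\mu$ and apply Cauchy–Schwarz. ∎

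Let $u(P,v)=Pv/\|Pv\|$, with $u(P,v)=0$ if $Pv=0$. Note that $\langle u(P,v),v\rangle=\|Pv\|$.

**Lemma A.2.** Let $a=\mathbb E\|Pe_1\|$. Then $\mathbb E\,u(P,v)=av/\|v\|$ for $v\ne0$, and $\frac{k}{k+2}\cdot\frac kd\le a^2\le\frac kd$.

*Proof.* The mean is invariant under orthogonal maps that fix $v$, so it is parallel to $v$. Its inner product with $v$ is $a\|v\|$. The variable $Y=\|Pe_1\|$ has $\mathbb EY^2=k/d$ and $\mathbb EY^4=\frac{k(k+2)}{d(d+2)}$. Hölder's inequality gives $(\mathbb EY^2)^3/\mathbb EY^4\le a^2\le\mathbb EY^2$. ∎

**Lemma A.3 (Uniform concentration).** Let $\lambda\in\mathbb R^N$ be a fixed probability vector and $q\ge1$. With probability at least $1-e^{-q^2d}$,

$$\sup_v\Big\|\sum_i\lambda_iu(P_i,v)-\mathbb E\,u(P,v)\Big\|\le Kq\sqrt d\,\|\lambda\|_2 .$$

*Proof.* Consider the functions $P\mapsto\langle\omega,u(P,v)\rangle\in[-1,1]$ with $\|\omega\|=1$. Whether $(P,x)$ lies in the subgraph of such a function is determined by the signs of

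$$x,\qquad\|Pv\|^2,\qquad\langle\omega,Pv\rangle,\qquad\langle\omega,Pv\rangle^2-x^2\|Pv\|^2.$$

A class with $p$ real parameters that is defined by a bounded number of polynomial inequalities of bounded degree has VC dimension $O(p)$ (Goldberg and Jerrum, 1995). Here $p=2d$.

The $L^2$ metric entropy at scale $\eta\le1$ is therefore $O(d\log(2/\eta))$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Symmetrize, and apply Dudley's bound with the measure that puts mass $\lambda_i^2/\|\lambda\|_2^2$ at $P_i$. This bounds the expected supremum by $O(\sqrt d\|\lambda\|_2)$. Changing $P_i$ moves the supremum by at most $2\lambda_i$, so McDiarmid's inequality gives the claim. ∎

## B The Randomizers and Proof of Proposition 4.1

We use the simplest members of the two families of Bhowmick et al. (2018). The first is due to Duchi et al. (2018).

**PrivUnit$(u;\varepsilon_1)$.** Let $U$ be uniform on the unit sphere. Draw $V$ with density $1+\tanh(\varepsilon_1/2)\operatorname{sign}\langle V,u\rangle$ relative to $U$. Return $z=BV$, where $B=\coth(\varepsilon_1/2)/\mathbb E|U_1|$. Then $\mathbb Ez=u$ whenever $u$ is a unit vector or zero. Recall that $\mathbb E|U_1|\ge\sqrt{2/(\pi d)}$, with asymptotic equality.

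**ScalarDP$(r;\varepsilon_2)$.** For $r\in[0,C]$, draw $\chi\in\{\pm1\}$ with mean $\tanh(\varepsilon_2/2)(2r/C-1)$. Return $\hat r=\frac C2\big(1+\chi\coth(\varepsilon_2/2)\big)$. Then $\mathbb E\hat r=r$.

In each case, likelihood ratios are at most $\frac{1+\tanh(\varepsilon_j/2)}{1-\tanh(\varepsilon_j/2)}=e^{\varepsilon_j}$. The pair is thus $(\varepsilon_1+\varepsilon_2)$-LDP. Since $(w,C)$ is a function of the history, Proposition 4.1 follows. ∎

## C Proof of Theorem 4.3

Write $n=d-k\ge3$. We construct a vector field $V$ on $\mathbb R^d$ whose divergence dominates both $\|\nabla\Phi\|^2$ and $\|V\|^2$, and then argue as in Lemma A.1.

### C.1 Operators on the Grassmannian

Inner products of functions on $\mathcal G$ are taken under the uniform probability measure. Let $S_{ij}=e_ie_j^\top-e_je_i^\top$ and

$$L_{ij}h(P)=\frac{d}{dx}\,h\big(e^{-xS_{ij}}Pe^{xS_{ij}}\big)\Big|_{x=0},\qquad\Lambda=-\sum_{i<j}L_{ij}^2 .$$

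The $L_{ij}$ are skew-symmetric derivations that commute with $\Lambda$. They satisfy

$$L_{ij}=-L_{ji},\qquad L_{ij}P=PS_{ij}-S_{ij}P,\qquad[L_{ij},L_{il}]=L_{lj}\quad(i,j,l\text{ distinct}).$$

We use the classical spectral decomposition of the Laplacian $\Lambda$ (James and Constantine, 1974). The space $L^2(\mathcal G)$ is an orthogonal sum of finite-dimensional spaces of polynomials, one for each partition $\kappa$ into at most $\min\{k,n\}$ even parts, on which $\Lambda=\sum_j\kappa_j(\kappa_j+d-2j)$. In particular, the kernel of $\Lambda$ consists of the constants, and every other eigenvalue is at least $2d$. Negative powers of $\Lambda$ are defined to vanish on constants.

On $\mathcal H=L^2(\mathcal G;\mathbb R^d)$, let $\Lambda$ act coordinatewise, and define

$$(\Pi g)(P)=Pg(P),\qquad\Pi^\perp=I-\Pi,\qquad(\mathcal Lg)_i=\sum_jL_{ij}g_j .$$

Thus $\mathcal L=\sum_{i<j}S_{ij}L_{ij}$. This operator is symmetric, commutes with $\Lambda$, and does not depend on the orthonormal basis of $\mathbb R^d$.

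**Lemma C.1.** The following hold on polynomial vector fields.

1. $\Pi\mathcal L\Pi=n\Pi$ and $\Pi^\perp\mathcal L\Pi^\perp=k\Pi^\perp$.
2. $A:=\Lambda-2\mathcal L$ commutes with $\Pi$.
3. $\|\mathcal Lg\|^2\le\langle g,\Lambda g\rangle+(d-2)\langle g,\mathcal Lg\rangle$.

*Proof.* (1) Let $g=\Pi g$. Fix a point $P_0$, and choose the basis so that $P_0=\operatorname{diag}(I_k,0)$. Let $i\le k$. For $j\le k$, the rotations $e^{xS_{ij}}$ fix $P_0$, so $L_{ij}g_j(P_0)=0$. For $j>k$, differentiating $g=Pg$ at $P_0$ and using $e_j^\top P_0=0$ gives

$$L_{ij}g_j=e_j^\top(P_0S_{ij}-S_{ij}P_0)g=-e_j^\top S_{ij}g=g_i .$$

Summing over $j$ gives $(\mathcal Lg)_i=ng_i$. The same argument with $I-P$ in place of $P$ gives the second identity.

(2) The formula for $L_{ij}P$ shows that each $L_{ij}+S_{ij}$ commutes with $\Pi$. Hence so does

$$-\sum_{i<j}(L_{ij}+S_{ij})^2=\Lambda-2\mathcal L+(d-1)I.$$

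(3) Put $t_{ilj}=L_{il}g_j$. By skew-symmetry and the identity $\sum_i[L_{ij},L_{il}]=(d-2)L_{lj}$,

$$\|\mathcal Lg\|^2=-\sum_{i,j,l}\langle g_j,L_{ij}L_{il}g_l\rangle=\sum_{i,j,l}\langle t_{ilj},t_{ijl}\rangle+(d-2)\langle g,\mathcal Lg\rangle .$$

Since $t$ is antisymmetric in its first two indices,

$$0\le\sum_{i,j,l}\|t_{ilj}+t_{lji}+t_{jil}\|^2=3\sum_{i,j,l}\|t_{ilj}\|^2-6\sum_{i,j,l}\langle t_{ilj},t_{ijl}\rangle .$$

The claim follows because $\sum_{i,j,l}\|t_{ilj}\|^2=2\langle g,\Lambda g\rangle$. ∎

### C.2 A Positivity Lemma

The operators $L_{ij}\Lambda^{-1/2}$ are bounded, because $\|L_{ij}h\|^2\le\langle h,\Lambda h\rangle$. Hence

$$\mathsf D(g):=\langle g,\mathcal L\Lambda^{-1}g\rangle,\qquad\mathsf W(g):=\langle g,\Lambda^{-1}g\rangle$$

are bounded quadratic forms on $\mathcal H$. The form $\mathsf D$ is indefinite on $\mathcal H$, but it is positive on the range of $\Pi$.

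**Lemma C.2.** If $g\in\mathcal H$ and $\Pi g=g$, then

$$\mathsf D(g)\ge\frac n{2k}\|\mathbb E_Pg\|^2\qquad\text{and}\qquad\mathsf D(g)\ge\frac{n(n-2)}d\,\mathsf W(g).$$

*Proof.* We split $\mathcal H$ into orthogonal blocks that are invariant under $\Pi$, $\mathcal L$ and $\Lambda$, one of which contains all constants. It then suffices to prove both inequalities in each block.

*The block containing the constants.* Let $\mathcal H_0=\{P\mapsto Px+(I-P)x':x,x'\in\mathbb R^d\}$. For a constant $x$ we have $\mathcal Lx=0$, so $\Pi^\perp\mathcal L\Pi x=-\Pi^\perp\mathcal L\Pi^\perp x$. Lemma C.1(1) gives

$$\mathcal L\Pi x=n\Pi x-k\Pi^\perp x=d\,g_0,\qquad g_0:=\big(P-\tfrac kdI\big)x .$$

Thus $\mathcal Lg_0=dg_0$. By Lemma C.1(2), $Ag_0=0$, so $\Lambda g_0=2dg_0$. In particular, $\mathcal H_0$ is invariant.

The elements of $\mathcal H_0$ fixed by $\Pi$ have the form $g=\Pi x=\frac kdx+g_0$, and $\|g_0\|^2=\frac{kn}{d^2}\|x\|^2$. Therefore

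$$\mathsf D(g)=\tfrac12\|g_0\|^2=\frac n{2k}\|\mathbb E_Pg\|^2=d\,\mathsf W(g),$$

and both inequalities hold.

*The other blocks.* On $\mathcal H_0^\perp$, fields have mean zero and $\Lambda\ge2d$. The first inequality therefore follows from the second.

The operators $\Lambda$ and $\mathcal L$ have a joint orthonormal eigenbasis of polynomials. By Lemma C.1(3), their eigenvalues satisfy $|\mathcal L|\le d+\sqrt\Lambda$. Hence the eigenspaces of $A$ are finite-dimensional. Each is invariant under $\Pi$, $\mathcal L$ and $\Lambda$.

On an eigenspace of $A$ in $\mathcal H_0^\perp$, take a singular value decomposition of $\Pi\mathcal L\Pi^\perp$, viewed as a map from the kernel of $\Pi$ to its range. By Lemma C.1(1), this splits the eigenspace into invariant blocks of dimension one or two.

A one-dimensional block in the range of $\Pi$ has $\mathcal L=n$, so $\mathsf D=n\mathsf W$ there. A one-dimensional block in the kernel of $\Pi$ contains no component of $g$.

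A two-dimensional block has an orthonormal basis $g_1=\Pi g_1$, $g_2=\Pi^\perp g_2$. Since $A$ is scalar on the block, in this basis

$$\mathcal L=\begin{pmatrix}n&b\\b&k\end{pmatrix},\qquad\Lambda=A+2\mathcal L=\begin{pmatrix}\gamma'&2b\\2b&\gamma\end{pmatrix},\qquad\gamma\ge2d .$$

Then $\Lambda^{-1}g_1=(\gamma g_1-2bg_2)/\det\Lambda$, and so

$$\frac{\mathsf D(g_1)}{\mathsf W(g_1)}=n-\frac{2b^2}\gamma .$$

Lemma C.1(3) applied to $g_2$ reads $b^2+k^2\le\gamma+(d-2)k$, that is, $b^2\le\gamma+k(n-2)$. Hence

$$\frac{\mathsf D(g_1)}{\mathsf W(g_1)}\ge n-2-\frac{k(n-2)}d=\frac{n(n-2)}d .\qquad∎$$

### C.3 Integration by Parts

Let $\phi_w=\phi(\cdot,w)$ and $g_w=\nabla_w\phi_w\in\mathcal H$. The ridge property gives $\Pi g_w=g_w$, and $\mathbb E_Pg_w=\nabla\Phi(w)$. Writing $\partial_j=\partial/\partial w_j$, define

$$V_i(w)=\sum_j\big\langle\phi_w,\;L_{ij}\Lambda^{-1}\partial_j\phi_w\big\rangle .$$

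This field is smooth and bounded, with bounded derivatives. In its divergence, the terms containing $\partial_i\partial_j\phi_w$ cancel because $L_{ij}=-L_{ji}$. Thus

$$\operatorname{div}V(w)=\mathsf D(g_w).$$

Next we bound $V$. For a unit vector $x$ and a scalar polynomial $h$, we have $\langle hx,\mathcal L(hx)\rangle=0$. Lemma C.1(3) then gives $\|\mathcal L(hx)\|^2\le\langle h,\Lambda h\rangle$. By density, $\|\mathcal L\Lambda^{-1/2}(\phi_wx)\|^2\le\operatorname{Var}_P(\phi_w)$. Consequently,

$$\langle x,V(w)\rangle=\big\langle\mathcal L\Lambda^{-1/2}(\phi_wx),\;\Lambda^{-1/2}g_w\big\rangle\le\sqrt{\operatorname{Var}_P(\phi_w)\,\mathsf W(g_w)} .$$

Lemma C.2 now yields the two pointwise bounds

$$\|\nabla\Phi\|^2\le\frac{2k}n\operatorname{div}V,\qquad\|V\|^2\le\frac{d}{n(n-2)}\operatorname{Var}_P(\phi_w)\operatorname{div}V. \tag{3}$$

Let $I=\int\mu\operatorname{div}V\,dw$, which is finite and nonnegative. Integration by parts, the second bound in (3) and Cauchy–Schwarz give

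$$I=-\int\langle\nabla\mu,V\rangle\,dw\le\Big(\frac d{n(n-2)}\int\operatorname{Var}_P(\phi_w)\frac{\|\nabla\mu\|^2}\mu\,dw\Big)^{1/2}I^{1/2}.$$

Solving for $I$ and using the first bound in (3) proves the theorem. ∎

## D Proofs of Theorem 4.4 and Corollary 4.5

### D.1 Proof of Theorem 4.4

Condition on the public randomness, and let $\nu$ be the law of the history when every client holds $\mathcal D_0$.

**Factorization and smoothing.** Given the datasets, the history $h_t$ after $t$ rounds has density $\prod_i\ell_{t,i}(\mathcal D_i)$ with respect to $\nu$. Fix $\sigma>0$. We first analyze the experiment in which client $i$'s labels are generated from $w^*+\sigma G_i$, with independent $G_i\sim\mathcal N(0,I_d)$. For a fixed history, define

$$\phi_{t,i}(P,w)=\mathbb E\big[\ell_{t,i}\big(X_i,X_i(w+\sigma G_i)\big)\,\big|\,P_i=P\big],\qquad\Phi_{t,i}=\mathbb E_P\,\phi_{t,i}.$$

Since $X_i=X_iP_i$, this is a ridge field. It is smooth because it is a Gaussian convolution in $w$ of a function with values in $[e^{-\bar\varepsilon},e^{\bar\varepsilon}]$.

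The datasets are independent given $w^*$. With $\mu_0$ the standard Gaussian density, the joint density of $(w^*,h_t)$ is therefore

$$\mu_t(w,h_t)=\mu_0(w)\prod_i\Phi_{t,i}(w).$$

This is a positive Schwartz function of $w$. Let $J_t=\int J(\mu_t(\cdot,h_t))\,d\nu$, so that $J_0=d$.

**One round.** Fix $h_{t-1}$ and write $\mu=\mu_{t-1}(\cdot,h_{t-1})$. For a selected client $i$, let $\nu_i$ be the law of its next report under $\mathcal D_0$. Then $p_i(z\mid w)=\Phi_{t,i}(w)/\Phi_{t-1,i}(w)$ is a probability density in $z$ with respect to $\nu_i$, and $\mu_t=\mu\prod_ip_i(z_i\mid w)$.

Given $w$, the scores $\nabla\log p_i$ are independent with mean zero. Hence

$$\int J(\mu_t)\prod_id\nu_i(z_i)=J(\mu)+\sum_i\iint\frac{\|\nabla p_i\|^2}{p_i}\,\mu\,dw\,d\nu_i(z). \tag{4}$$

We claim that, for every selected $i$ and every $z$,

$$\int\frac{\|\nabla p_i\|^2}{p_i}\,\mu\,dw\le\theta HJ(\mu). \tag{5}$$

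Put $\lambda=e^\varepsilon-1$.

*Case $R=1$.* Here $\ell_{t-1,i}=1$ and $p_i=\Phi_{t,i}$. Let $b=\inf_{\mathcal D}Q_{t,i}(z\mid\mathcal D)\le1$. The field $\phi_{t,i}$ takes values in $[b,e^\varepsilon b]$, so its variance is at most $b^2\lambda^2/4$, and $p_i\ge b$. Theorem 4.3 gives (5) with $\theta=\lambda^2/4$.

*General case.* Let $b=\inf_{\mathcal D}\ell_{t-1,i}(\mathcal D)$, so that $\phi_{t-1,i}$ takes values in $[b,e^{\bar\varepsilon}b]$. Since $|Q_{t,i}-1|\le\lambda$, we have $|\phi_{t,i}-\phi_{t-1,i}|\le\lambda\phi_{t-1,i}$. With $\Psi=\Phi_{t,i}-\Phi_{t-1,i}$ we can write $p_i=1+\Psi/\Phi_{t-1,i}$, and so

$$\|\nabla p_i\|\le\frac{\|\nabla\Psi\|+\lambda\|\nabla\Phi_{t-1,i}\|}{b}.$$

The ridge fields with averages $\Psi$ and $\Phi_{t-1,i}$ have standard deviations at most $\lambda e^{\bar\varepsilon}b$ and $e^{\bar\varepsilon}b/2$. Applying Theorem 4.3 to each gives

$$\|\nabla p_i\|_{L^2(\mu)}\le\tfrac32\lambda e^{\bar\varepsilon}\sqrt{HJ(\mu)}.$$

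Since $p_i\ge e^{-\varepsilon}$, (5) follows.

**Conclusion.** By (4) and (5), $J_T\le d\,(1+\theta HM)^T$. Applying Lemma A.1 with $w_0=\hat w(h_T)$ for each history gives

$$\iint\frac{\mu_T(w,h_T)}{\|w-\hat w(h_T)\|^2}\,dw\,d\nu\le\frac{d}{(d-2)^2}(1+\theta HM)^T .$$

The right side does not depend on $\sigma$. Let $\sigma\to0$ along a sequence. For each history, every $\Phi_{T,i}$ converges to its unsmoothed version at the Lebesgue points of the latter, and hence almost everywhere. Fatou's lemma gives the bound for the original experiment. ∎

### D.2 Proof of Corollary 4.5

For $d\ge6$ and $k\le d/2$, we have $H\le48k/d^2$ and $(d-2)^2/d\ge4d/9$. If $\bar\varepsilon\le4$ and $\varepsilon\le1$, then $\theta HM\le Ks$. Theorem 4.4 and Markov's inequality give

$$\Pr\Big[\|\hat w-w^*\|^2<\tfrac d{25}(1+Ks)^{-T}\Big]\le0.09. \tag{6}$$

This proves part 1 when $R\varepsilon\le1$.

Now assume the second condition in (2). Modify the protocol so that, once $|\log\ell_{t,i}(\mathcal D_i)|>1$, client $i$ answers all later requests as if it held $\mathcal D_0$. The client can evaluate this rule from its data and the history. Every report remains $\varepsilon$-LDP. The new likelihoods lie in $[e^{-1-\varepsilon},e^{1+\varepsilon}]$, so the modified protocol has total budget at most $4$ and satisfies (6).

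The two protocols can be coupled to agree unless some client crosses the threshold. Given the datasets, each report of client $i$ changes $\log\ell_{t,i}(\mathcal D_i)$ by an amount in $[-\varepsilon,\varepsilon]$. The conditional mean of this change is a Kullback–Leibler divergence, and it lies in $[0,\varepsilon(e^\varepsilon-1)]\subseteq[0,2\varepsilon^2]$ (Dwork et al., 2010). The total drift is thus at most $2R\varepsilon^2\le1/2$.

By the maximal Azuma–Hoeffding inequality, client $i$ crosses with probability at most

$$2\exp\Big(-\frac1{8R\varepsilon^2}\Big)\le\frac{0.1}N.$$

A union bound over the clients completes part 1.

For part 2, either condition in (2) implies $R\varepsilon^2\le1$. Also, $\Pr[\|w^*\|>3\sqrt d]\le e^{-2d}$. The claim follows from Theorem 4.2 with $q=2$. ∎

## E Proofs of Theorem 4.2 and Proposition 4.6

Write $v=w^*-w$. For $v\ne0$, Lemma A.2 suggests the decomposition

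$$\bar z=a\frac v{\|v\|}+\xi,\qquad\bar r=a\|v\|+\zeta .$$

For $v=0$, put $\xi=\bar z$ and $\zeta=\bar r$.

### E.1 Proof of Theorem 4.2

Call the rounds whose reports are pooled for one step a *phase*.

**Concentration.** Fix an interval of rounds containing $m$ reports. There are two sources of error.

The first is sampling. Client $i$ contributes a fraction $\lambda_i\le R/m$ of the reports, so $\|\lambda\|_2^2\le1/(m\varepsilon^2)$. By Lemma A.3, for $K_0$ large enough, the average of the true directions is within $\delta_m/2$ of its mean for all $v$ at once, except with probability $e^{-q^2d}$. Since $\|\Delta_i\|=\langle u_i,v\rangle$, the average true norm is then within $\|v\|\delta_m/2$ of $a\|v\|$.

The second is privatization. Consider the run in which $(w,C)$ is frozen from the start of the interval. It agrees with the actual run until the next step. Given the datasets and the earlier history, its $m$ reports are independent. The density of $z_i/B$ is at most $2$, so every one-dimensional marginal of $z_i-u_i$ is sub-Gaussian with parameter $O(B/\sqrt d)=O(1/\varepsilon)$. A union bound over a $1/2$-net of the sphere, of size at most $5^d$, bounds the average noise in $\bar z$ by $\delta_m/2$, except with probability $e^{-q^2d}$. Each $\hat r_i$ lies in an interval of length $O(C/\varepsilon)$, so Hoeffding's inequality bounds the average noise in $\bar r$ by $C\delta_m/2$ with the same exceptional probability.

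There are at most $T^2$ intervals, and no clipping occurs when $\|v\|\le C$. Hence, with probability at least $1-3T^2e^{-q^2d}$,

$$\|\xi\|\le\delta_m\qquad\text{and}\qquad|\zeta|\le C\delta_m$$

throughout every phase that starts with $\|v\|\le C$. We work on this event.

**The threshold remains valid.** Suppose a phase starts with $\|v\|\le C$. If $v=0$, no further step is taken and the output is exact, so assume $v\ne0$. Let $v^+$ be the error after the step.

The component of $v^+$ orthogonal to $\bar z$ has norm $\|v\|\sin\angle(v,\bar z)\le C\delta_m/\|\bar z\|$. Its component along $\bar z$ has norm

$$\frac{|\langle v,\bar z\rangle-\bar r|}{\|\bar z\|}=\frac{|\langle v,\xi\rangle-\zeta|}{\|\bar z\|}\le\frac{2C\delta_m}{\|\bar z\|}.$$

Thus $\|v^+\|\le3C\delta_m/\|\bar z\|$, which is the new threshold $C^+$. By induction, $\|v\|\le C$ holds at all times.

**The threshold shrinks.** At a step, $\|\bar z\|\ge6\delta_m$. This gives $a\ge5\delta_m$ and $\|\bar z\|\ge4a/5$, and so

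$$C^+/C\le\min\{1/2,\;4\delta_M/a\}.$$

A phase ends at the latest when $7\delta_m\le a$. With $x=a^2/\delta_M^2$, it therefore lasts at most $\lceil49/x\rceil$ rounds.

- If $x\ge49$, every round multiplies $C^2$ by at most $16/x\le(1+x/72)^{-1}$.
- If $x<49$, at least $Tx/98-1$ phases are completed. The final threshold then satisfies $C^2\le4C_0^2\,4^{-Tx/98}\le4C_0^2(1+x/72)^{-T}$.

Lemma A.2 gives $x\ge s/(3K_0^2q^2)$, which completes the proof. ∎

### E.2 Proof of Proposition 4.6

For part 1, we use induction on the rounds. Suppose that $\|v\|^2/d$ converges in probability to a constant in $(0,1]$, as it does initially. Then no clipping occurs, with probability tending to one. We have $a^2\sim k/d$ and $B^2\sim2\pi d/\varepsilon^2$, so

$$\frac{B^2}{Ma^2}\to\frac{2\pi}{s_0}.$$

Given the past and $w^*$, the $z_i$ are i.i.d. with norm $B$. Their covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma=B^2-a^2$ and $\Sigma\preceq2B^2I/d$. Therefore

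$$\mathbb E\|\xi\|^2=\frac{B^2-a^2}M,\qquad\operatorname{Var}\|\xi\|^2\le\frac{16B^4}{M^3}+\frac{2\operatorname{tr}\Sigma^2}{M^2}=o\Big(\frac{B^4}{M^2}\Big).$$

Chebyshev's inequality gives $\|\xi\|^2/a^2\to2\pi/s_0$ in probability. It also gives

$$\langle\xi,v\rangle=O_P\Big(\frac{a\|v\|}{\sqrt d}\Big),\qquad\zeta=O_P\Big(\frac{Cd^{1/4}}{\varepsilon\sqrt M}\Big)=O_P(ad^{1/4})=o_P(a\|v\|).$$

Hence both $\bar r$ and $\langle v,\bar z\rangle$ equal $(1+o_P(1))\,a\|v\|$, while $\|\bar z\|^2/a^2\to1+2\pi/s_0$. It follows that

$$\frac{\|v^+\|^2}{\|v\|^2}=1-\frac{2\bar r\langle v,\bar z\rangle-\bar r^2}{\|v\|^2\|\bar z\|^2}\;\to\;\Big(1+\frac{s_0}{2\pi}\Big)^{-1}$$

in probability, which completes the induction.

For part 2, apply Theorem 4.4 with $R=1$. Here $\theta HM\to s_0/2$, so

$$\limsup\;\mathbb E\,\frac d{\|\hat w-w^*\|^2}\le\Big(1+\frac{s_0}2\Big)^T.$$

Fatou's lemma gives the claim. ∎
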